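\documentclass[submission,copyright,creativecommons]{eptcs}
\providecommand{\event}{}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Graph}{Graph}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\sm}{\setminus}
\newcommand{\one}{\mathbf{1}}

\title{``Would I have slept without that coffee?'' \\
Reconstructing Positive ProbLog Programs \\ with Confounded Facts from Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\titlerunning}{Reconstructing Confounded ProbLog Programs from Instruments}
\newcommand{\authorrunning}{}

\begin{document}
\maketitle

\begin{abstract}
Acyclic positive ProbLog programs can be reconstructed from their distribution if the dependency graph is known and there are no hidden common causes. We show that a few observed binary instruments can replace these assumptions. We study positive propositional programs with clause probabilities below one, whose facts follow an arbitrary unknown joint distribution of full support. An instrument is independent of these facts and triggers propositions through independent noisy clauses. Its targets and strengths are unknown, and it may act directly on both a cause and its effect. Given a causal order, one instrument acting on all propositions determines the program, and hence all counterfactuals. For programs with an unknown graph without 2-cycles, we characterise the patterns of instruments that guarantee reconstruction for almost all strengths; the least number of instruments is two. For unrestricted recursion on $n$ propositions, $\lceil \log_2 (n+1) \rceil$ instruments acting on all propositions suffice in the same sense, and this number is optimal up to one.
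\end{abstract}

\section{Introduction}

After a sleepless night, we may think: ``I would have slept if I had not had that coffee.'' Our evidence is that coffee and bad nights tend to come together. But something we never recorded, such as stress, may be responsible for both. A system that learns to answer counterfactual queries from observations faces the same difficulty.

Kiesel et al.~\cite{whatif} showed how to evaluate such queries on a given ProbLog program \cite{Problog}. R\"uckschlo\ss{} and Weitk\"amper \cite{RW} then asked when a \emph{learned} program gives the right answers. They proved that an acyclic proper positive program in normal form is determined by its distribution and its dependency graph. In their programs every cause is observed. What can be recovered if some causes are hidden, the graph is unknown, or the program is recursive?

Consider the following programs, where $stress$ is not observed.
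\begin{align*}
\bP_1: \quad & 0.5 :: \mathit{coffee} \qquad 0.2 :: insomnia \qquad 0.5 :: insomnia \leftarrow \mathit{coffee} \\
\bP_2: \quad & \tfrac13 :: \mathit{coffee} \qquad 0.2 :: insomnia \qquad 0.25 :: stress \\
& \mathit{coffee} \leftarrow stress \qquad insomnia \leftarrow stress
\end{align*}
Both are positive, and they induce the same distribution on $\mathit{coffee}$ and $insomnia$. Someone who drank coffee and lay awake would have slept without it with probability $2/3$ according to $\bP_1$, and with probability $0$ according to $\bP_2$.

Now suppose that our records also say whether the person was at a conference, and that this is independent of stress. Add to both programs the clauses
\[
0.5 :: \mathit{coffee} \leftarrow \mathit{conference} \qquad\qquad 0.5 :: insomnia \leftarrow \mathit{conference}.
\]
The new proposition acts directly on the outcome, so it violates the exclusion restriction required of a classical instrumental variable \cite{Causality}. Still, it separates the programs. At a conference, the probability of drinking coffee and sleeping is $0.15$ under $\bP_1$ and $0.2$ under $\bP_2$.

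We call such a proposition an instrument, and we determine how many instruments it takes to recover a whole program. Hidden causes may give the facts any joint distribution of full support, but they may not share a clause body with an observed proposition. Clause probabilities are below one, and the learner knows neither the targets nor the strengths of the instruments. For positive programs on $n$ observed propositions we prove the following.
\begin{enumerate}
\item If a causal order is known, \emph{one} instrument acting on all propositions suffices, for all parameter values. If the graph is known and acyclic, it is enough that instruments reach each cause along a suitable chain of clauses (Theorem~\ref{thm-one}).
\item If we know only that the graph is acyclic, or only that it has no 2-cycle, then reconstruction is guaranteed for almost all strengths exactly when any two propositions are targets of two distinct instruments, one for each. So \emph{two} instruments are necessary and sufficient, whatever $n$ is (Theorem~\ref{thm-two}).
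\item With unrestricted recursion, the least number of instruments giving this guarantee is $\lceil \log_2 (n+1) \rceil$ or one less. For bodies of length at most $k$, already $\lceil \log_2 (k+3) \rceil$ suffice (Theorem~\ref{thm-log}).
\end{enumerate}
In each case we recover the clauses, their probabilities and the joint distribution of the facts, and thus every counterfactual. Only the strengths of the instruments are ever required to be generic.

The closest earlier work is by Hyttinen, Eberhardt and Hoyer \cite{HEH}, whose model of confounding we use. They identify acyclic noisy-OR networks, which correspond to bodies of length one, from observations and experiments. For every ordered pair of variables they use an experiment that intervenes on the first and not on the second, which takes at least $\log_2 n$ experiments. The idea of exploiting unknown shifts while the confounding stays fixed comes from linear models, in particular from \textsc{backShift}~\cite{backshift} and the causal Dantzig \cite{dantzig}. There, three environments suffice even with cycles \cite{backshift}, whereas Theorem~\ref{thm-log} shows that recursive programs need a number of environments linear in $n$. Feng and Chen \cite{FengChen} study acyclic cascade models with specific parametric confounders on a known graph. Wurm et al.~\cite{Wurm} orient the edges of acyclic ProbLog programs under faithfulness, without hidden causes and for interventional queries.

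\section{Foundations}

We first describe the programs and their counterfactual queries. We then derive the identity on which all our reconstructions rest.

Fix a set $V$ of $n \geq 2$ \textbf{observed propositions} and a disjoint set $Z$ of $r$ \textbf{instruments}. A \textbf{context} is a subset $z \subseteq Z$, listing the instruments that are true. We write $S \sm h$ for $S \sm \{h\}$. A \textbf{confounded program} $\bP$ consists of the following data.
\begin{enumerate}
\item For each $h \in V$ and each nonempty $B \subseteq V \sm h$, a number $p(h,B) \in [0,1)$. If it is positive, we call the clause $p(h,B) :: h \leftarrow B$ a \textbf{rule} of $\bP$.
\item For each $h \in V$ and $i \in Z$, a number $\sigma_{h,i} \in (0,1]$. If $\sigma_{h,i} < 1$, then $\bP$ has the clause $(1 - \sigma_{h,i}) :: h \leftarrow i$. We then call $h$ a \textbf{target} of $i$ and $1 - \sigma_{h,i}$ the \textbf{strength} of this clause.
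\item A probability distribution $\mu$ on the subsets of $V$ that gives every subset positive probability. We call it the \textbf{seed distribution}.
\end{enumerate}
The sets $N(h) := \{ i : \sigma_{h,i} < 1 \}$ form the \textbf{pattern} of $\bP$. The \textbf{dependency graph} $\Graph(\bP)$ has the nodes $V$ and an edge $a \rightarrow h$ whenever $a$ occurs in the body of a rule with head $h$. A \textbf{2-cycle} is a pair of edges $a \rightarrow b$ and $b \rightarrow a$.

We use the distribution semantics \cite{Sato}. Draw a set of facts $\varepsilon \subseteq V$ from $\mu$ and, independently, keep each clause with its probability. In the context $z$, let $M \subseteq V$ consist of the observed propositions that the kept clauses derive from $\varepsilon \cup z$. We write $\Pr_z$ for probabilities in this experiment and put $\pi_z(S) := \Pr_z(M = S)$. The family $(\pi_z)_{z \subseteq Z}$ is the \textbf{distribution} of $\bP$. We assume that the context is observed, is independent of $\varepsilon$ and of the kept clauses, and takes every value with positive probability. Then the $\pi_z$ are conditionals of one observational distribution.

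\begin{example}
Take any probabilistic program on hidden propositions and connect it to $V$ by clauses whose bodies contain only hidden literals. Let $\varepsilon$ collect the heads of those clauses that fire, together with the random facts on $V$ that hold. The law of $\varepsilon$ has full support, for instance, if every observed proposition has a random fact with probability in $(0,1)$ and the hidden part triggers nothing with positive probability. Thus $\bP_2$ from the introduction is a confounded program without rules, while $\bP_1$ has one rule and a product seed distribution.
\end{example}

An \textbf{intervention} fixes truth values for some observed propositions. It removes them from $\varepsilon$, deletes the clauses with these heads, and adds as facts those that are set to true. A \textbf{counterfactual query} asks for the probability of an event after an intervention, given evidence about the world without it. Following \cite{Causality,whatif}, the two worlds share the context, the set $\varepsilon$ and the kept clauses. Each world is a least model, so recursion causes no ambiguity. A confounded program, together with the observed law of the context, therefore determines the answers to all these queries.

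For $A \subseteq V$, and for $U \subseteq V$ with $h \notin U$ and $A \cap U = \emptyset$ respectively, we define
\begin{align*}
\varphi(A) &:= \Pr(\varepsilon \cap A = \emptyset), &
\sigma_h^z &:= \prod_{i \in z} \sigma_{h,i}, &
\sigma_A^z &:= \prod_{h \in A} \sigma_h^z, \\
g_h(U) &:= \prod_{\emptyset \neq B \subseteq U} \frac{1}{1 - p(h,B)}, &
g_A(U) &:= \prod_{h \in A} g_h(U), &
\Gamma(U) &:= g_{V \sm U}(U).
\end{align*}
The function $\varphi$ determines $\mu$ by inclusion--exclusion. The function $g_h$ determines the rules with head $h$ by recursion on their bodies, as in \cite{RW}. For $S \subseteq V$, let $M_S \subseteq S$ be the set derived from $(\varepsilon \cap S) \cup z$ by the kept clauses with head in $S$.

The following lemma adapts the triangular final-size equations of epidemic theory \cite{Ball} to our programs. Using it to eliminate the confounder resembles instrumental variable estimation with multiplicative errors \cite{Mullahy}.

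\begin{lemma} \label{lem-identity}
Let $S \subseteq V$ and $A := V \sm S$. For every context $z$ and every $U \subseteq S$ we have
\begin{equation} \label{eq-local}
\pi_z(U) \, g_A(U) = \sigma_A^z \, {\Pr}_z(\varepsilon \subseteq S,\ M_S = U).
\end{equation}
Consequently,
\begin{equation} \label{eq-main}
\sum_{U \subseteq S} \pi_z(U) \, g_A(U) = \varphi(A) \, \sigma_A^z .
\end{equation}
\end{lemma}

\begin{proof}
We claim that $M = U$ holds if and only if (i) $\varepsilon \subseteq S$ and $M_S = U$, and (ii) no kept clause with head in $A$ has its body inside $U \cup z$. If $M = U$, then (ii) holds because $M$ is closed under the kept clauses, and (i) holds because no derivation leaves $S$. Conversely, (i) and (ii) imply that $U$ contains $\varepsilon$ and is closed under all kept clauses. Hence $M \subseteq U = M_S \subseteq M$.

Event (ii) concerns only clauses with head in $A$, so it is independent of (i). Its probability is $\sigma_A^z / g_A(U)$. This proves (\ref{eq-local}), and summing over $U$ gives (\ref{eq-main}).
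\end{proof}

Finally, we isolate the dependence on the instruments. For $x \in [0,1]^S$, form an independent random set that contains each $v \in S$ independently with probability $1 - x_v$. Let $R_S(x)$ be the probability that $\varepsilon \subseteq S$ and that the kept rules with head in $S$ derive all of $S$ from $\varepsilon$ and this set. Then $R_S$ is a polynomial that is affine in each variable, and its coefficients depend only on the rules and on $\mu$.

On $[0,1]^S$, the polynomial $R_S$ is \emph{positive}, since $\mu(S) > 0$. It is also \emph{strictly decreasing in each variable}. Indeed, adding $v$ to the random set never destroys the event, and it is decisive when $\varepsilon = S \sm v$ and no rule is kept. With $\sigma^z := (\sigma_v^z)_v$, the case $U = S$ of (\ref{eq-local}) reads
\begin{equation} \label{eq-R}
\pi_z(S) \, \Gamma(S) = \sigma^z_{V \sm S} \, R_S(\sigma^z).
\end{equation}
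Substituting this into (\ref{eq-main}) and writing $x_T := \prod_{v \in T} x_v$, we obtain
\begin{equation} \label{eq-poly}
\sum_{U \subseteq S} \frac{x_{S \sm U} \, R_U(x)}{g_{S \sm U}(U)} = \varphi(V \sm S).
\end{equation}
This is an identity of polynomials, since every $x \in (0,1]^V$ occurs as $\sigma^z$ in some program with the same rules and seed distribution.

\section{Results}

To answer all counterfactual queries, a learner has to recover the entire confounded program. To see this, suppose we observe $M = \emptyset$, and then set $U$ to true and the rest of $V \sm h$ to false. The proposition $h$ would have remained false with probability $1/g_h(U)$, so counterfactuals determine the rules. In turn, \emph{the rules and the distribution determine the program}: Equation (\ref{eq-main}) gives $\varphi$ for $z = \emptyset$, and then $\sigma_{h,i}$ for $A = \{h\}$ and $z = \{i\}$.

Without instruments this task is hopeless, since the program with no rules and seed distribution $\pi_\emptyset$ fits the data perfectly. We begin with the case in which an acyclic graph of admissible edges is given, as it is by a language bias.

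Let $G \supseteq \Graph(\bP)$ be a directed acyclic graph on $V$. An edge $a \rightarrow h$ of $G$ is \textbf{exposed} in $\bP$ if there are propositions $m_1, \dots, m_l = a$ and rules $m_j \leftarrow B_j$ of $\bP$, for $2 \leq j \leq l$, such that $m_1$ is a target of some instrument, $m_{j-1} \in B_j$, and no $B_j$ contains a parent of $h$ in $G$. Taking $l = 1$, we see that every edge leaving a target is exposed.

\begin{theorem} \label{thm-one}
Let $\bP$ be a confounded program and let $G \supseteq \Graph(\bP)$ be a directed acyclic graph whose edges are all exposed in $\bP$. Then no other confounded program with dependency graph contained in $G$ has the distribution of $\bP$.
\end{theorem}

\begin{proof}
We compute the functions $g_h$ and the numbers $\sigma_h^z$ along a topological order of $G$. The equations we solve hold for every program with graph in $G$ and the given distribution, so it suffices to show that their solutions are unique.

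Let $C$ be the set of parents of $h$ in $G$, and assume that $g_b$ and $\sigma_b^z$ are known for all $b \in C$. Note that $g_h(U) = g_h(U \cap C)$. For $E \subseteq D \subseteq C$, put $A := (C \sm D) \cup \{h\}$ and $S := V \sm A$, and consider the known quantity
\[
K_z(D,E) := \frac{1}{\sigma^z_{C \sm D}} \sum_{U \subseteq S,\ U \cap C = E} \pi_z(U) \, g_{C \sm D}(U).
\]
Equation (\ref{eq-main}) becomes
\[
\sum_{E \subseteq D} K_z(D,E) \, g_h(E) = \varphi(A) \, \sigma_h^z .
\]
Since $g_h(\emptyset) = 1$, the case $D = \emptyset$ gives $\sigma_h^z = K_z(\emptyset,\emptyset) / K_\emptyset(\emptyset,\emptyset)$. For $D \neq \emptyset$, comparing the contexts $Z$ and $\emptyset$ eliminates $\varphi(A)$:
\begin{equation} \label{eq-triangular}
\sum_{E \subseteq D} \left( \frac{K_Z(D,E)}{\sigma_h^Z} - K_\emptyset(D,E) \right) g_h(E) = 0.
\end{equation}
These equations determine $g_h(D)$ by recursion on $D$, provided that the coefficient of $g_h(D)$ is nonzero. By (\ref{eq-local}), applied to $\bP$, this coefficient is
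\begin{equation} \label{eq-pivot}
\frac{\Pr_Z(\varepsilon \subseteq S,\ D \subseteq M_S) - \Pr_\emptyset(\varepsilon \subseteq S,\ D \subseteq M_S)}{g_h(D)} .
\end{equation}
Use the same $\varepsilon$ and the same kept clauses in both contexts. Then the second event implies the first. It remains to find an outcome of positive probability in which only the first occurs.

Pick $a \in D$ and a chain $m_1, \dots, m_l = a$ that exposes $a \rightarrow h$. The elements of the bodies $B_j$ are ancestors of $a$ and lie outside $C$, so they belong to $S$. Consider the outcome in which
\[
\varepsilon = (D \cup B_2 \cup \dots \cup B_l) \sm \{ m_1, \dots, m_l \}
\]
and the only kept clauses are the rules of the chain and one instrument clause for $m_1$. By acyclicity, $B_j$ contains no $m_{j'}$ with $j' \geq j$. So in the context $Z$ we derive $m_1, \dots, m_l$ in turn, and $D \subseteq M_S$. In the context $\emptyset$ no kept clause applies, and $a \notin M_S$. Hence (\ref{eq-pivot}) is positive. We have thus recovered the rules, and with them the program.
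\end{proof}

A directed acyclic graph has \textbf{no shortcuts} if no parent of a node is an ancestor of another parent of that node. Trees are examples, and so are layered graphs with edges only between consecutive layers.

\begin{corollary} \label{cor-one}
Let $\bP$ be an acyclic confounded program.
\begin{enumerate}
\item[(a)] If every proposition is a target, possibly of one and the same instrument, then $\bP$ is determined by its distribution and any topological order of $\Graph(\bP)$.
\item[(b)] If $\Graph(\bP)$ has no shortcuts, then $\bP$ is determined by its distribution and $\Graph(\bP)$ if and only if every source that has a child is a target.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm-one} to the complete acyclic graph of the order.

For sufficiency in (b), take an edge $a \rightarrow h$ and a path from a source to $a$, and choose a rule for each edge of this path. The bodies of these rules consist of proper ancestors of $a$, which are not parents of $h$. So the edge is exposed.

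For necessity, let $a$ be a source that is not a target, and let $h$ be a child of $a$. Then $a \in M$ if and only if $a \in \varepsilon$. Multiply $1 - p(h,\{a\})$ by $1 - t$. This has the same effect on $M$ as adding $h$ to $\varepsilon$ with probability $t$ whenever $a \in \varepsilon$. The latter operation acts on seed distributions by a stochastic matrix $T_t$ that tends to the identity as $t \to 0$. For small $t > 0$, the vector $T_t^{-1} \mu$ is therefore a seed distribution. Together with the modified rule, it gives a different program with the same graph and distribution.
\end{proof}

We now withhold the graph from the learner. Let $\mathcal{C}$ be a class of confounded programs defined by a condition on their rules. We call a pattern \textbf{sufficient} for $\mathcal{C}$ if the following holds for \emph{every} admissible choice of rules and rule probabilities and \emph{every} seed distribution: for Lebesgue almost all strengths on the pattern, the resulting program is the only member of $\mathcal{C}$ with its distribution. The competing programs may have any pattern and any strengths.

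A pattern is \textbf{separating} if for all distinct $a, b \in V$ there are distinct instruments $i \in N(a)$ and $j \in N(b)$. Equivalently, no $N(a)$ is empty and no two of these sets are the same singleton.

\begin{theorem} \label{thm-two}
Let $\mathcal{C}$ be the class of acyclic confounded programs, or the class of confounded programs without 2-cycles. A pattern is sufficient for $\mathcal{C}$ if and only if it is separating. In particular, two instruments that target every proposition are sufficient, and one instrument never is.
\end{theorem}

The proof uses two lemmas, which hold under arbitrary recursion. The first recovers the instrument clauses before any rule is known.

\begin{lemma} \label{lem-strengths}
If $\bP$ has a separating pattern, then every confounded program with the distribution of $\bP$ has the same numbers $\sigma_{h,i}$.
\end{lemma}

\begin{proof}
Fix $h$ and put $o_z := \pi_z(\{h\}) / \pi_z(\emptyset)$. In any program with this distribution, the cases $S = \emptyset$ and $S = \{h\}$ of (\ref{eq-main}) give
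\[
\pi_z(\emptyset) = \varphi(V) \, \sigma_V^z \qquad \text{and} \qquad \gamma + o_z = \frac{\kappa}{\sigma_h^z},
\]
where $\gamma := 1/\Gamma(\{h\})$ and $\kappa := \gamma \, \varphi(V \sm h)/\varphi(V)$ are positive and independent of $z$. So $i \in N(h)$ if and only if $o_{\{i\}} \neq o_\emptyset$, and the distribution determines the pattern.

If $N(h)$ contains distinct instruments $i$ and $j$, then
\[
(\gamma + o_\emptyset)(\gamma + o_{\{i,j\}}) - (\gamma + o_{\{i\}})(\gamma + o_{\{j\}}) = 0.
\]
This equation is linear in $\gamma$, with coefficient
\[
o_\emptyset + o_{\{i,j\}} - o_{\{i\}} - o_{\{j\}} = \kappa \, (\sigma_{h,i}^{-1} - 1)(\sigma_{h,j}^{-1} - 1) > 0.
\]
It determines $\gamma$, and hence $\sigma_h^z = (\gamma + o_\emptyset)/(\gamma + o_z)$.

If $N(h) = \{i\}$, then every other target of $i$ has a second instrument. So $\sigma_{v,i}$ is already known for all $v \neq h$, and $\prod_{v \in V} \sigma_{v,i} = \pi_{\{i\}}(\emptyset)/\pi_\emptyset(\emptyset)$ determines $\sigma_{h,i}$.
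\end{proof}

The second lemma reduces uniqueness to a rank condition on the true program. For $H \subseteq S \subseteq V$, let $W(S,H)$ be the matrix whose row for the context $z$ lists the values at $x = \sigma^z$ of the polynomials
\[
1, \qquad R_S(x), \qquad x_h \, R_{S \sm h}(x) \quad (h \in H).
\]

\begin{lemma} \label{lem-rank}
Let $\bP$ have a separating pattern, and let $\bP' \neq \bP$ be a confounded program with the same distribution. Then there is a set $S$ with $2 \leq |S| \leq n-1$ such that
\[
H := \{ h \in S : p(h, S \sm h) \neq p'(h, S \sm h) \}
\]
is nonempty and the matrix $W(S,H)$ of $\bP$ has linearly dependent columns.
\end{lemma}

\begin{proof}
Primes refer to $\bP'$. The two programs must differ in a rule probability, so we can choose $S$ minimal under inclusion with $|S| \geq 2$ and $H \neq \emptyset$. Then
\begin{equation} \label{eq-minimal}
g_v(U) = g'_v(U) \qquad \text{whenever } v \notin U \text{ and } U \cup \{v\} \subsetneq S.
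\end{equation}
By Lemma~\ref{lem-strengths}, the programs have the same $\sigma$. For $T \subseteq V$, subtract their equations (\ref{eq-main}) for the set $T$, insert (\ref{eq-R}) for $\bP$, and divide by $\sigma^z_{V \sm T}$. For all $z$, this gives
\begin{equation} \label{eq-difference}
\sum_{U \subseteq T} d_T(U) \, \sigma^z_{T \sm U} \, R_U(\sigma^z) = \varphi(V \sm T) - \varphi'(V \sm T),
\end{equation}
where
\[
d_T(U) := \frac{g_{V \sm T}(U) - g'_{V \sm T}(U)}{\Gamma(U)} = \frac{1}{g_{T \sm U}(U)} - \frac{\Gamma'(U)}{\Gamma(U)} \cdot \frac{1}{g'_{T \sm U}(U)} .
\]

We show by induction that $\Gamma(T) = \Gamma'(T)$ for all $T \subsetneq S$. For $T = \emptyset$ both sides are one. For $T \neq \emptyset$, the induction hypothesis and (\ref{eq-minimal}) give $d_T(U) = 0$ for all $U \subsetneq T$. So $d_T(T) R_T(\sigma^z)$ does not depend on $z$. Every proposition is a target, whence $R_T(\sigma^Z) > R_T(\sigma^\emptyset)$. Thus $d_T(T) = 0$, as required.

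Now take $T = S$. For $|S \sm U| \geq 2$ we again have $d_S(U) = 0$. Moreover,
\[
d_S(S \sm h) = \frac{1}{g_h(S \sm h)} - \frac{1}{g'_h(S \sm h)} .
\]
By the minimality of $S$, these two products agree in all factors except possibly the one for the body $S \sm h$. So $d_S(S \sm h) \neq 0$ exactly when $h \in H$, and (\ref{eq-difference}) is a nontrivial relation among the columns of $W(S,H)$. Finally, $S \neq V$, because $g_\emptyset = g'_\emptyset = 1$ makes every $d_V(U)$ vanish.
\end{proof}

Once the rules, the seed distribution and the pattern are fixed, the entries of $W(S,H)$ are polynomials in the variables $\sigma_{v,i}$ with $i \in N(v)$. If the columns are independent for one real assignment to these variables, then some maximal minor is a nonzero polynomial, and the columns are independent for almost all strengths. There are only finitely many pairs $(S,H)$. We may therefore choose a separate assignment for each pair, and we may use the values $0$ and $1$.

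\begin{proof}[Proof of Theorem~\ref{thm-two}]
\emph{Separating patterns are sufficient.} Two rules $a \leftarrow S \sm a$ and $b \leftarrow S \sm b$ with distinct $a,b \in S$ create a 2-cycle. So if $\bP$ and $\bP'$ both lie in $\mathcal{C}$, the set $H$ of Lemma~\ref{lem-rank} has at most two elements. It is thus enough to find, for all distinct $a, b \in S$, an assignment for which $W(S,\{a,b\})$ has rank four.

Choose one instrument $\iota(v) \in N(v)$ for each $v \in S$, in such a way that $\iota(a) \neq j := \iota(b)$. Set $\sigma_{v,i} := 1$ for $i \neq \iota(v)$. Split $S$ into $S_2 := \iota^{-1}(j)$ and $S_1 := S \sm S_2$, so that $a \in S_1$ and $b \in S_2$. The contexts $Z$, $\{j\}$, $Z \sm j$ and $\emptyset$ then evaluate our polynomials at the points
\[
(s,t), \qquad (\one,t), \qquad (s,\one), \qquad (\one,\one),
\]
where $\one$ is a vector of ones and we may choose $s \in [0,1]^{S_1}$ and $t \in [0,1]^{S_2}$ freely.

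Suppose first that $S = \{a,b\}$, and take $s = t = 0$. By (\ref{eq-poly}) and $R_\emptyset > 0$, our four polynomials span the same space as
\[
1, \qquad x_a R_{\{b\}}, \qquad x_b R_{\{a\}}, \qquad x_a x_b .
\]
At the points $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$, these give a triangular matrix with positive diagonal.

Otherwise, pick $v \in S \sm \{a,b\}$. The four points treat $S_1$ and $S_2$ symmetrically, so we may assume $v \in S_1$. Set $s_v := y$, and set all other coordinates of $s$ and $t$ to zero. With the columns in the order $1$, $R_S$, $x_a R_{S \sm a}$, $x_b R_{S \sm b}$, the four rows are
\[
\begin{pmatrix}
1 & \rho(y) & 0 & 0 \\
1 & \rho_1 & \alpha & 0 \\
1 & \rho_2(y) & 0 & \beta(y) \\
1 & \rho_0 & \alpha_0 & \beta_0
\end{pmatrix}.
\]
Here $\rho$, $\rho_2$ and $\beta$ are affine in $y$, and the other entries are constant. By strict monotonicity, $\rho$ and $\beta$ have nonzero slopes. For the same reason, $\alpha = R_{S \sm a}(\one,0) > R_{S \sm a}(\one,\one) = \alpha_0$. The determinant is
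\[
\alpha_0 \, \beta \, (\rho - \rho_1) + \alpha \, \beta_0 \, (\rho - \rho_2) - \alpha \, \beta \, (\rho - \rho_0).
\]
Its coefficient of $y^2$ is $\alpha_0 - \alpha$ times the product of the slopes of $\rho$ and $\beta$. Hence the determinant is nonzero for some $y$.

\emph{Sufficient patterns are separating.} If $N(a) = \emptyset$, take a program whose only rule is $h \leftarrow a$ for some $h \neq a$. By Corollary~\ref{cor-one}(b), it shares its distribution with another acyclic program, whatever the strengths are.

Now let $N(a) = N(b) = \{i\}$. We first treat $V = \{a,b\}$ and $Z = \{i\}$. The programs with this pattern and the single rule $b \leftarrow a$ form an open set $\Theta \subseteq \mathbb{R}^6$. The map $F$ sending a program to $(\pi_\emptyset, \pi_{\{i\}})$ takes values in an affine space of dimension six. It is continuous, and it is injective by Theorem~\ref{thm-one}. By invariance of domain, $F(\Theta)$ is open. Consider the point $\theta \in \Theta$ given by
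\begin{gather*}
p(b,\{a\}) = \tfrac14, \qquad \sigma_{a,i} = \tfrac{7}{15}, \qquad \sigma_{b,i} = \tfrac12, \\
\mu(\emptyset) = \mu(\{b\}) = \tfrac14, \qquad \mu(\{a\}) = \tfrac13, \qquad \mu(\{a,b\}) = \tfrac16 .
\end{gather*}
Here $\pi_\emptyset(\{a\}) = \pi_\emptyset(\{b\}) = 1/4$ and $\pi_{\{i\}}(\{a\}) = \pi_{\{i\}}(\{b\}) = 7/40$. So $F(\theta)$ is fixed by the map $\omega$ that exchanges $a$ and $b$, and $F^{-1}(\omega(F(\Theta)))$ is an open neighbourhood of $\theta$. Every program in it has the same distribution as a program whose only rule is $a \leftarrow b$. Keeping the rule and seed distribution of $\theta$ fixed, we see that uniqueness fails on an open set of strengths.

For larger $V$ and $Z$, add no further rules and seed the remaining propositions independently. In each context they are then independent of $a$ and $b$, and the other instruments do not affect $a$ and $b$. So the same construction applies.
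\end{proof}

With 2-cycles, a set $S$ can carry $|S|$ different rules $h \leftarrow S \sm h$. The number of instruments then has to grow, but only logarithmically.

\begin{theorem} \label{thm-log}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k \geq 1$ and $2^r \geq \min \{ k+3,\ n+1 \}$. The pattern in which each of the $r$ instruments targets every proposition is sufficient for the class of all confounded programs whose rule bodies have at most $k$ elements.
\item[(b)] Let $n \geq 3$. If some pattern with $r$ instruments is sufficient for the class of all confounded programs, then
\[
2^r \geq \max \left\{ \tfrac{n+1}{2},\ n + 1 - 3 \sqrt{n} \right\}.
\]
\end{enumerate}
Hence, for $n \geq 3$, the least number of instruments in a pattern sufficient for all confounded programs is $\lceil \log_2(n+1) \rceil$ or one less. It equals $\lceil \log_2(n+1) \rceil$ for all $n$ outside a set of density zero.
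\end{theorem}

\begin{proof}
(a) We have $r \geq 2$, so the pattern is separating. The set $S$ of Lemma~\ref{lem-rank} satisfies $2 \leq |S| \leq \min\{k+1, n-1\} \leq 2^r - 2$. It is enough to find, for each such $S$, an assignment for which $W(S,S)$ has independent columns. By (\ref{eq-poly}), the column space does not change if we replace $R_S$ by
\[
L(x) := \sum_{U \subseteq S,\ |S \sm U| \geq 2} \frac{x_{S \sm U} \, R_U(x)}{g_{S \sm U}(U)} .
\]
All monomials of $L$ have degree at least two, and $L(\one) > 0$.

Write $Z = \{0, \dots, r-1\}$ and $m(z) := \sum_{i \in z} 2^i$. Choose distinct positive numbers $y_v$ for $v \in S$, and set $\sigma_{v,i} := \tau \, y_v^{2^i}$. Then $\sigma_v^z = \tau^{|z|} y_v^{m(z)}$. As $\tau \to 0$, the row of a context $z \neq \emptyset$ is
\[
\Big( 1, \quad O(\tau^{2|z|}), \quad \big( \tau^{|z|} \, y_h^{m(z)} \, (R_{S \sm h}(0) + O(\tau)) \big)_{h \in S} \Big).
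\]
For each $z \notin \{\emptyset, Z\}$, subtract the row of $Z$ from the row of $z$ and divide by $\tau^{|z|}$. This preserves the rank, and the rows now converge to
\begin{align*}
& \big( 1,\ 0,\ (0)_{h \in S} \big) && \text{for } z = Z, \\
& \big( 1,\ L(\one),\ (R_{S \sm h}(\one))_{h \in S} \big) && \text{for } z = \emptyset, \\
& \big( 0,\ 0,\ (y_h^{m} R_{S \sm h}(0))_{h \in S} \big) && \text{for } m = m(z) \in \{ 1, \dots, 2^r - 2 \}.
\end{align*}
In the last $|S|$ columns, the rows with $1 \leq m \leq |S|$ form a Vandermonde matrix with columns scaled by positive numbers. So the limit has rank $|S| + 2$, and the same holds for all small $\tau > 0$.

(b) Fix a pattern and an integer $j$ with $2 \leq j \leq n-1$. Let all rule probabilities range over $(0,1)$, and call a rule \emph{long} if its body has at least $n-j$ elements. The number of long rules is $\sum_{l=1}^{j} l \binom{n}{l}$.

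Vary only the probabilities of the long rules. In (\ref{eq-R}), the polynomial $R_S$ involves only rules with head and body in $S$, and $\Gamma(S)$ involves only rules with body in $S$. So $\pi_z(S)$ stays constant if $|S| < n-j$, and it varies only through $\Gamma(S)$ if $|S| = n-j$. Also, $\pi_z(V)$ is determined by normalisation. The distribution is therefore determined by the numbers $\Gamma(S)$ for $|S| = n-j$ and $\pi_z(S)$ for $n-j < |S| < n$. These are
\[
\binom{n}{j} + 2^r \sum_{l=1}^{j-1} \binom{n}{l}
\]
rational functions of the parameters.

Suppose that there are more long rules than such functions. The Jacobian of these functions with respect to the long rules attains its maximal rank on an open set of parameters whose complement is null. By the constant rank theorem, every program in this set shares its distribution with infinitely many others. By Fubini's theorem, the pattern is then not sufficient. Comparing the two counts, we find that a sufficient pattern satisfies
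\[
2^r \ \geq\ 1 + \frac{(j-1) \binom{n}{j}}{\sum_{l=1}^{j-1} \binom{n}{l}} .
\]
For $j = 2$ this gives $2^r \geq (n+1)/2$, which is the larger of the two claimed bounds if $n \leq 8$. For $n \geq 9$, take $j := \lceil \sqrt{n} \, \rceil \leq n/2$. We have $\binom{n}{l-1} / \binom{n}{l} \leq j/(n-j+1)$ for $l \leq j$. Summing a geometric series bounds the denominator by $\binom{n}{j} \, j/(n-2j+1)$. Hence
\[
2^r \ \geq\ 1 + \frac{(j-1)(n-2j+1)}{j} \ =\ n + 4 - 2j - \frac{n+1}{j} \ \geq\ n + 1 - 3\sqrt{n}.
\]

For the final statement, combine (a) for $k = n-1$ with the first bound in (b). By the second bound, the smaller value can occur only if $2^m < n+1 \leq 2^m + 3\sqrt{n}$ for some $m$. Each $m$ accounts for $O(2^{m/2})$ such $n$, so these form a set of density zero.
\end{proof}

Two examples show the limits of these results. The first concerns the exceptional strengths, and the second concerns the form of the confounding.

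\begin{example}
Take the rules $b \leftarrow a$, $c \leftarrow b$ and $a \leftarrow c$ with equal probabilities and a uniform seed distribution. Let each instrument have the same strength on all three propositions. By rotational symmetry, $\pi_z(S)$ depends only on $z$ and $|S|$. So the reversed cycle has the same distribution. For recursive programs, we therefore cannot replace ``almost all strengths'' by ``all strengths''.
\end{example}

\begin{example} \label{ex-interaction}
Let a hidden fact $u$ share bodies with observed propositions, and compare
\begin{align*}
\mathbf{Q}_1: \quad & 0.5 :: h \leftarrow a \qquad 0.5 :: h \leftarrow b \\
\mathbf{Q}_2: \quad & 0.5 :: u \qquad h \leftarrow a, u \qquad h \leftarrow b, u \qquad 0.5 :: h \leftarrow a, b .
\end{align*}
In both programs, these clauses fail to derive $h$ with probability $1$, $1/2$ or $1/4$ when none, one or both of $a$ and $b$ hold. So the distributions agree for any common choice of seeds and instruments independent of $u$. Suppose that we observe only $a$ to be true, and ask whether $h$ would have held had $a$ been false and $b$ true. The probability is $1/2$ in $\mathbf{Q}_1$ and $0$ in $\mathbf{Q}_2$. In this larger language, no number of instruments determines all counterfactuals.
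\end{example}

\begin{remark}
The proofs give estimators. In Theorem~\ref{thm-one}, one solves the triangular systems (\ref{eq-triangular}). In Theorem~\ref{thm-log}(a) with $k \leq n-2$, one first applies Lemma~\ref{lem-strengths}, which also yields the numbers $\Gamma(\{h\})$. One then runs through the sets $S$ with $2 \leq |S| \leq k+1$ by increasing size. Equation (\ref{eq-main}) is linear in the new unknowns $\varphi(V \sm S)$, $\Gamma(S)$ and $1/g_h(S \sm h)$, and its matrix is $W(S,S)$ up to scaling of rows and columns. For fixed $k$ and almost all strengths, the rules thus come from $O(n^{k+1})$ linear systems of full column rank with at most $k+3$ unknowns each. If we insert relative frequencies from independent samples and solve by least squares, the estimates converge almost surely by continuity. We claim no bound on the sample size, as the probabilities involved can be exponentially small.
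\end{remark}

We can now return to the question of whether a learned program can be trusted with counterfactual queries.

\begin{corollary}
Let the data come from a confounded program $\tilde{\bP}$ that satisfies the hypotheses of Theorem~\ref{thm-one}, or that belongs to a class of Theorem~\ref{thm-two} or~\ref{thm-log}(a) and has a sufficient pattern and strengths outside the exceptional null set. Any learner that returns a program in the respective class with the correct distribution returns $\tilde{\bP}$. Its output thus answers every counterfactual query about the observed propositions correctly.~$\square$
\end{corollary}

\section{Conclusion}

A single hidden common cause can make a perfectly fitted positive program give wrong counterfactual answers. We have shown that a few observed instruments repair this, provided that the hidden causes act through the facts, with full support, and the instruments act through independent clauses. With a known causal order, one instrument acting on all propositions suffices. Without any graph, and for almost all strengths, two such instruments suffice for programs without 2-cycles, and $\lceil \log_2(n+1) \rceil$ suffice under unrestricted recursion. The first two numbers are optimal, and the third is optimal up to one.

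Several questions remain open. One is to close this last gap for the values of $n$ just above a power of two. Another is to find conditions under which polynomially many samples suffice. Finally, Example~\ref{ex-interaction} shows that hidden causes inside rule bodies can leave counterfactuals undetermined, and it would be useful to know which bounds instruments still provide in that case.

\end{document}
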